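# Sharp preservation of principal angles by Gaussian random projection, and its asymptotic optimality among oblivious linear maps

Claude

*Autonomous unpublished manuscript*

This note strengthens Theorem 1 of Jiao, Shen, Li and Gu [1]. We show that its error is governed by the smaller of the two subspace dimensions, and we find the exact leading constant. We also show that no data-independent linear map has asymptotically smaller distortion when that dimension is large and the ambient dimension is much larger than the target dimension.

Let $\mathcal X_1,\mathcal X_2\subset\mathbb R^N$ have dimensions $1\le d_1\le d_2$ and principal angles $\theta_1\le\dots\le\theta_{d_1}$. For $\Phi\in\mathbb R^{n\times N}$ with $n\ge d_2$, let $\psi_1\le\dots\le\psi_{d_1}$ be the principal angles between the images $\mathcal Y_l=\Phi\mathcal X_l$. A Gaussian random projection has i.i.d. $\mathcal N(0,1/n)$ entries. Put
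$$m:=n-d_2,\qquad \mu:=\sqrt{m/n}.$$
For a Gaussian random projection, it is stated in [1] that
$$|\sin^2\psi_k-\mu^2\sin^2\theta_k|\le\varepsilon\sin^2\theta_k\tag{1}$$
with probability at least $1-e^{-c_2n}$ once $n\ge c_1d_2$, where $c_1,c_2$ are unspecified functions of $\varepsilon$. The strongest later result we know is [2, Theorem 2]. It gives $|\psi_k-\theta_k|\le\varepsilon\theta_k$ for $n>Cd_2/\varepsilon^2$, for every random matrix with the Johnson–Lindenstrauss property. Both results need $n$ to be a large multiple of the larger dimension. Ours needs only $n\ge d_2$.

**Theorem 1.** Let $\Phi$ be a Gaussian random projection with $n\ge d_2$. Let $t>0$ and $r:=\sqrt{d_1+1}+3t$. With probability at least $1-56d_1e^{-t^2/2}$, for all $k$,
$$|\sin\psi_k-\mu\sin\theta_k|\le\frac r{\sqrt n}\sqrt{\sin^2\theta_k+\sin^2\psi_k}.\tag{2}$$

In the form used in [1] and [2], we obtain the following.

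**Corollary 1.** Let $\Phi$ be a Gaussian random projection with $n\ge d_2$, and let $0<\varepsilon\le1$.

(a) If $n\ge2(1+2/\varepsilon)^2r^2$, then (1) holds for all $k$ with probability at least $1-56d_1e^{-t^2/2}$.

(b) There are absolute constants $c_1,c_2>0$ such that, if $n\ge c_1d_1/\varepsilon^2$, then with probability at least $1-e^{-c_2\varepsilon^2n}$ both (1) and
$$|\psi_k-\arcsin(\mu\sin\theta_k)|\le\varepsilon\sin\theta_k\tag{3}$$
hold for all $k$.

Since $0\le\theta-\arcsin(\mu\sin\theta)\le\frac\pi2\sqrt{d_2/n}\,\sin\theta$, part (b) contains the Gaussian case of [2, Theorem 2] as well as the theorem of [1].

To compare different projections, we allow each its own shrinkage factor.

**Definition 1. (Distortion)** Suppose $\theta_1>0$. If $\Phi$ is injective on $\mathcal X_1+\mathcal X_2$, let $a$ and $b$ be the smallest and largest of the ratios $\sin\psi_k/\sin\theta_k$, and put $\Delta:=(b-a)/(b+a)$. Otherwise put $\Delta:=1$.

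In the injective case, $\Delta$ is the least relative error in $\sin\psi_k\approx\lambda\sin\theta_k$. The factor $\lambda$ may depend on $\Phi$ and on the subspaces.

**Theorem 2.** Consider any sequence of dimensions with $d_1\to\infty$ and $d_1+d_2\le n\le N$. Define $\delta_*>0$ by
$$1-\delta_*^2=\Big(1-\frac{d_1}n\Big)\Big(1-\frac{d_1}{n-d_2}\Big).$$
Fix $\eta\in(0,1)$. The infima below are over all pairs of subspaces with $\theta_1>0$.

(a) For the Gaussian random projection, $\inf\mathbb P(\Delta\le(1+\eta)\delta_*)\to1$.

(b) If $n/N\to0$, then for every sequence of random matrices $\Phi\in\mathbb R^{n\times N}$ whose laws do not depend on the pair, $\inf\mathbb P(\Delta\le(1-\eta)\delta_*)\to0$.

For example, let $d_1\to\infty$ and $\varepsilon,\,d_2/n,\,n/N\to0$. Corollary 1(a) with $t=d_1^{1/4}$ gives (1) at $n=(8+o(1))d_1/\varepsilon^2$. Conversely, (1) for all $k$ forces $\Delta\le(1+o(1))\varepsilon/2$, while $\delta_*\sim\sqrt{2d_1/n}$. So no oblivious linear map improves the constant $8$ in this regime.

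Up to an arbitrarily small fixed slack, the bound (2) also holds for random signs and for sparse matrices.

**Theorem 3.** For each $\tau\in(0,1/4]$ there are $c,C>0$ with the following property. Let $\Phi$ have independent entries of mean $0$ and variance $1/n$, bounded in absolute value by $R$. Let $d_1+d_2\le(1-\tau)n$. With probability at least $1-Cn^2e^{-c/\sqrt R}$, $\Phi$ is injective on $\mathcal X_1+\mathcal X_2$, and (2) holds for all $k$ with $r/\sqrt n$ replaced by $\sqrt{d_1/n}+\tau$.

In the Gaussian case the $\cos\psi_k$ are sample canonical correlations. Their high-dimensional limits were found by Wachter [3] when all $\theta_k=\pi/2$, and in [4] when only finitely many $\theta_k$ differ from $\pi/2$. With $r^2$ replaced by $d_1<m$, the extreme values of $\sin^2\psi_k/\sin^2\theta_k$ allowed by (2) are the classical spectral edges of a Fisher matrix [3]. Theorem 1 shows that these edges control every angle of every configuration, at finite $n$.

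## 1 Notation

$\mathcal C(\cdot)$ is the column space and $\|\cdot\|$ is the Euclidean or operator norm. $P$ and $P^\perp$ are the orthogonal projections onto $\mathcal Y_2$ and $\mathcal Y_2^\perp$. For $y\ne0$, $\angle(y)\in[0,\pi/2]$ is the angle between $y$ and $\mathcal Y_2$. We put
$$f(u):=\frac{u-\mu}{\sqrt{1+u^2}},\qquad u\ge0,$$
so that $0<f'(u)=(1+\mu u)(1+u^2)^{-3/2}\le2$. Inequality (2) reads $\sqrt n\,|f(\sin\psi_k/\sin\theta_k)|\le r$.

Unlike in [1], a *standard Gaussian* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. For standard Gaussian $g\in\mathbb R^p$ and $Z\in\mathbb R^{p\times q}$, Chernoff's bound and [5, Theorem II.13] give
$$\mathbb P\big(\pm(\|g\|-\sqrt p)>t\big)\le e^{-t^2/2},\tag{4}$$
$$\mathbb P\Big(\max_{\|x\|=1}\big|\|Zx\|-\sqrt p\big|>\sqrt q+t\Big)\le2e^{-t^2/2}.\tag{5}$$

Choose orthonormal bases $U_l=[u_{l,i}]$ of $\mathcal X_l$, and $U_0=[u_{0,i}]_{i\le d_1}$ with orthonormal columns orthogonal to $\mathcal X_2$, such that
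$$u_{1,i}=\cos\theta_i\,u_{2,i}+\sin\theta_i\,u_{0,i}.\tag{6}$$
If necessary, we enlarge $N$ by appending independent copies of a column to $\Phi$. $U_{l,I}$ consists of the columns of $U_l$ indexed by $I$.

We assume $\theta_1>0$ throughout. The general case follows by replacing $\theta_i$ with $\max\{\theta_i,1/l\}$ in (6) and letting $l\to\infty$. Indeed, the angles converge whenever $\Phi$ is injective on $\mathcal X_1$, and our inequalities are non-strict, so Fatou's lemma applies. We also assume $m\ge1$, since for $m=0$ the Gaussian statements reduce to $\psi_k=0$. Angles are scale invariant, so in Sections 2–4 we take $\Phi$ standard Gaussian.

## 2 Main body of the proof of Theorem 1

We treat the upper and lower bounds together, using a sign $s$. Fix $k$ and put
$$I:=\{1,\dots,k\}\ \text{ if }s=1,\qquad I:=\{k,\dots,d_1\}\ \text{ if }s=-1.$$
As in [1], the Courant–Fischer theorem gives
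$$s\psi_k\le\max\{s\angle(y):0\ne y\in\mathcal C(\Phi U_{1,I})\}.\tag{7}$$
The theorem follows from the next lemma, which is proved in Section 3.

**Lemma 1. (One-Sided Bound)** If $\omega\in(0,\pi/2)$ satisfies $s\sqrt n\,f(\sin\omega/\sin\theta_k)\ge r$, then the event
$$\mathcal E:=\{s\angle(y)>s\omega\text{ for some nonzero }y\in\mathcal C(\Phi U_{1,I})\}$$
has probability at most $28e^{-t^2/2}$.

The function $F(\omega):=\sqrt n\,f(\sin\omega/\sin\theta_k)$ is continuous and increasing on $[0,\pi/2]$, with $F(0)<0\le F(\pi/2)$. If $sF$ never exceeds $r$, there is nothing to prove. Otherwise $sF(\omega)=r$ for some $\omega\in(0,\pi/2)$. Then $sF(\psi_k)>r$ means $s\psi_k>s\omega$, which implies $\mathcal E$ by (7). A union bound over $s$ and $k$ proves Theorem 1. □

## 3 Proof of Lemma 1

### 3.1 A useful lemma

We use a standard consequence of Gordon's comparison theorem [6]. For the form with the factor $2$, see also [7].

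**Lemma 2.** Let $v(x)\in\mathbb R^p$, $z(x)\in\mathbb R^q\setminus\{0\}$ and $\varphi(x)\in\mathbb R$ be continuous functions on a sphere. Let $Z\in\mathbb R^{p\times q}$, $g\in\mathbb R^p$, $h\in\mathbb R^q$ be independent standard Gaussian. For $s=\pm1$,
$$\mathbb P\big(\exists x:\ s\|v+Zz\|+\varphi<0\big)\le2\,\mathbb P\big(\exists x:\ s\big\|v+\|z\|g\big\|+h^Tz+\varphi<0\big).$$

*Proof.* Gordon's theorem concerns finite centered Gaussian arrays $X_{ij},Y_{ij}$ with equal variances. Suppose $\mathbb EX_{ij}X_{ij'}\le\mathbb EY_{ij}Y_{ij'}$, and $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ for $i\ne i'$. Then, for all thresholds $\lambda_{ij}$,
$$\mathbb P\big(\textstyle\bigcap_i\bigcup_j\{X_{ij}\ge\lambda_{ij}\}\big)\ge\mathbb P\big(\bigcap_i\bigcup_j\{Y_{ij}\ge\lambda_{ij}\}\big).$$
For unit $u\in\mathbb R^p$ and an independent $\xi\sim\mathcal N(0,1)$, take
$$X_{x,u}=u^TZz+\xi\|z\|,\qquad Y_{x,u}=\|z\|u^Tg+h^Tz,\qquad\lambda_{x,u}=-u^Tv-\varphi.$$
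The covariance of $X$ minus that of $Y$ is $(1-u^Tu')(\|z\|\|z'\|-z^Tz')$. This is nonnegative, and it vanishes when $x=x'$.

Use $i=x$, $j=u$ when $s=1$. Use $i=(x,u)$ and a single $j$ when $s=-1$. Let the finite set of $u$'s become dense, noting that ties have probability zero for finitely many $x$. Then let the set of $x$'s become dense. Restricting to $\{\xi\le0\}$ gives the factor $2$. □

### 3.2 Problem transformation

Let $A=\Phi U_{2,I}$, $Z=\Phi U_{0,I}$ and $\Gamma=\operatorname{diag}(\cot\theta_i)_{i\in I}$. By (6), every vector of $\mathcal C(\Phi U_{1,I})$ is a multiple of
$$y(x)=A\Gamma x+Zx,\qquad\|x\|=1.$$
Let $V$ and $V_\perp$ be orthonormal bases of $\mathcal Y_2$ and $\mathcal Y_2^\perp$, chosen as functions of $\Phi U_2$. Given $\Phi U_2$, the matrices $G=V^TZ$ and $H=V_\perp^TZ$ are independent standard Gaussian, and
$$\|Py\|=\|V^TA\Gamma x+Gx\|,\qquad\|P^\perp y\|=\|Hx\|.\tag{8}$$
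Every nonzero $y$ satisfies
$$\sin\omega\,\|Py\|-\cos\omega\,\|P^\perp y\|=\|y\|\sin(\omega-\angle(y)).\tag{9}$$
Hence $\mathcal E$ says that, for some $x$,
$$s\sin\omega\,\|V^TA\Gamma x+Gx\|-s\cos\omega\,\|Hx\|<0.$$

Apply Lemma 2 conditionally, first to $G$ with $z=x\sin\omega$ and sign $s$, then to $H$ with $z=x\cos\omega$ and sign $-s$. This gives
$$\mathbb P(\mathcal E)\le4\,\mathbb P\big(\exists x:\ s\sin\omega\,\|V^TA\Gamma x+g_1\|-s\cos\omega\,\|g_2\|+h^Tx<0\big).\tag{10}$$
Here $g_1\in\mathbb R^{d_2}$, $g_2\in\mathbb R^m$ and $h=h_1\sin\omega+h_2\cos\omega$ are standard Gaussian, independent of each other and of $\Phi U_2$.

The key step is to recombine $g_1$ and $g_2$, which removes the random subspace $\mathcal Y_2$ from the problem. The vector $g:=Vg_1+V_\perp g_2$ is standard Gaussian in $\mathbb R^n$ and independent of $(A,h)$. Put $w:=A\Gamma x+g$. Then $\|g_2\|=\|w\|\sin\angle(w)$, and by (9) the expression in (10) equals
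$$s\|w\|\sin(\omega-\angle(w))+h^Tx.$$
For $\omega,\chi\in[0,\pi/2]$ we have $\sin|\omega-\chi|\ge|\sin\omega-\sin\chi|$. So this expression is nonnegative whenever
$$s\big(\|w\|\sin\omega-\|g_2\|\big)\ge|h^Tx|.$$

By (4), $s\|g_2\|\le s\sqrt m+t$ except with probability $e^{-t^2/2}$. Moreover,
$$w\sin\omega=[A,g]\,z(x),\qquad z(x):=\sin\omega\begin{pmatrix}\Gamma x\\1\end{pmatrix},$$
and $[A,g]$ is standard Gaussian. A third application of Lemma 2, conditionally on $h$, gives
$$\mathbb P(\mathcal E)\le4e^{-t^2/2}+8\,\mathbb P(\exists x:\ \Lambda(x)<0),$$
where
$$\Lambda(x):=s\|z\|\|g_3\|-s\sqrt m-t+h_3^Tz-|h^Tx|,$$
and $g_3\in\mathbb R^n$, $h_3\in\mathbb R^{|I|+1}$ are new independent standard Gaussian vectors. It remains to show that
$$\mathbb P(\exists x:\ \Lambda(x)<0)\le3e^{-t^2/2}.\tag{11}$$

### 3.3 Proof of (11)

Put $\ell_i=(1+\sin^2\omega\cot^2\theta_i)^{1/2}$. Let $\xi^\pm\in\mathbb R^{|I|+1}$ have coordinates $(h_{3,i}\sin\omega\cot\theta_i\pm h_i)/\ell_i$ for $i\in I$, followed by the last coordinate of $h_3$. Each of these two vectors is standard Gaussian.

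The quantity $h_3^Tz\pm h^Tx$ is the inner product of $\xi^\pm$ with $((\ell_ix_i)_{i\in I},\sin\omega)$. The latter vector has squared norm $1+\|z\|^2$. Therefore
$$h_3^Tz-|h^Tx|\ge-\max_\pm\|\xi^\pm\|\sqrt{1+\|z\|^2}.$$
By (4), except with probability $3e^{-t^2/2}$ we have $s\|g_3\|\ge s\sqrt n-t$ and $\|\xi^\pm\|\le\sqrt{d_1+1}+t$. Then, for all $x$,
$$\begin{aligned}\Lambda(x)&\ge s(\sqrt n\|z\|-\sqrt m)-t(1+\|z\|)-(\sqrt{d_1+1}+t)\sqrt{1+\|z\|^2}\\&\ge\sqrt{1+\|z\|^2}\,\big(s\sqrt n\,f(\|z\|)-r\big).\end{aligned}$$
Finally, $\|z\|^2=\sin^2\omega\sum_{i\in I}x_i^2/\sin^2\theta_i$. The choice of $I$ therefore gives $s\|z\|\ge s\sin\omega/\sin\theta_k$. Since $f$ is increasing, the hypothesis on $\omega$ gives $\Lambda(x)\ge0$. □

## 4 Proof of Corollary 1

### 4.1 Proof of (a)

Work on the event (2). Let $u=\sin\psi_k/\sin\theta_k$ and $u_0=\sqrt{1+\varepsilon}$. Since $(1+u_0)\sqrt{1+u_0^2}\le\sqrt2(2+\varepsilon)$, the assumption on $n$ gives
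$$|f(u)|\le\frac r{\sqrt n}\le\frac{\varepsilon}{(1+u_0)\sqrt{1+u_0^2}}=\frac{u_0-1}{\sqrt{1+u_0^2}}\le f(u_0).$$
Hence $u\le u_0$, and $|u^2-\mu^2|=|f(u)|\sqrt{1+u^2}\,(u+\mu)\le\varepsilon$. □

### 4.2 Proof of (b)

Take $t=\varepsilon\sqrt n/38$ and $c_1\ge38^2$. Then part (a) applies, and $r_0:=\sqrt{d_1}+t\le\varepsilon\sqrt n/19$.

For (3), use (8) with $I=\{1,\dots,d_1\}$. Take $A(A^TA)^{-1/2}$ as the first $d_1$ columns of $V$. Split $G$ into its first $d_1$ rows $G_a$ and the remaining rows $G_b$, so that
$$\|Py\|^2=\|(A^TA)^{1/2}\Gamma x+G_ax\|^2+\|G_bx\|^2.$$
By (5), except with probability $8e^{-t^2/2}$, for all unit $x$,
$$\|(A^TA)^{1/2}-\sqrt n\,\mathrm{Id}\|\le r_0,\quad\|G_a\|\le2r_0,\quad\big|\|G_bx\|-\sqrt{d_2}\big|\le2r_0,\quad\big|\|Hx\|-\sqrt m\big|\le r_0.$$

Let $\nu=\sqrt{1+\|\Gamma x\|^2}$, and compare the planar vectors
$$p=(\|Py\|,\|P^\perp y\|),\qquad\bar p=\big(\sqrt{n\|\Gamma x\|^2+d_2},\ \sqrt m\big).$$
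Their coordinates differ by at most $5r_0\nu$ and $r_0$, respectively. Also $\|\bar p\|=\sqrt n\,\nu$. Thus $\|p\|\ge\sqrt n\,\nu/2$ and $|\det(p,\bar p)|\le6r_0\sqrt n\,\nu$. The sine of the angle between them is at most $12r_0/(\sqrt n\,\nu)$, so
$$|\angle(y)-\arcsin(\mu/\nu)|\le\varepsilon/\nu.$$

If $x$ is supported on $\{1,\dots,k\}$, then $1/\nu\le\sin\theta_k$. If it is supported on $\{k,\dots,d_1\}$, then $1/\nu\ge\sin\theta_k$. Both functions $u\mapsto\max\{0,\arcsin(\mu u)\pm\varepsilon u\}$ are convex, nonnegative and zero at $0$, hence nondecreasing on $[0,1]$. So (7) gives (3).

The total failure probability is at most $(56d_1+8)e^{-t^2/2}$, which is at most $e^{-t^2/4}$ when $c_1$ is large enough. □

## 5 Proof of Theorem 2

In Sections 5–7 write $d=d_1$. Since $m\ge d$,
$$\delta_*^2=\frac{d(m+n-d)}{mn}\ge\frac dm.\tag{12}$$

### 5.1 Proof of (a)

Take $t=d^{1/4}$, so that (2) holds with probability tending to one and $r/\sqrt d\to1$. If $r^2<m$, then (2) places every ratio $\sin\psi_k/\sin\theta_k$ between the two numbers
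$$\frac{\sqrt{mn}\pm r\sqrt{m+n-r^2}}{n-r^2}.$$
Hence $\Delta\le r\sqrt{(m+n-r^2)/(mn)}\le(r/\sqrt d)\delta_*$. If $r^2\ge m$, then $\Delta\le1\le(r/\sqrt d)\delta_*$ by (12). □

### 5.2 Proof of (b)

We test a fixed map on a random instance, as is done for subspace embeddings in [8]. Our instance is a pair with very small angles.

For matrices $H,A$ of full column rank $d$, let $\kappa(H,A)$ be the maximum of $\|Hx\|/\|Ax\|$ over $x\ne0$, divided by its minimum. For independent standard Gaussian $H\in\mathbb R^{m\times d}$ and $A\in\mathbb R^{n\times d}$, denote the singular values of $H(A^TA)^{-1/2}$ by $\tan\omega_1\ge\dots\ge\tan\omega_d$, with $\omega_i\in(0,\pi/2)$. Put $K_j:=\tan\omega_j/\tan\omega_d$.

Let $E_0,E_1\in\mathbb R^{N\times d}$ and $E_2\in\mathbb R^{N\times(d_2-d)}$ be independent standard Gaussian, and set
$$\mathcal X_2=\mathcal C([E_1,E_2]),\qquad\mathcal X_1^{(l)}=\mathcal C(E_1+E_0/l),\quad l=1,2,\dots$$
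Almost surely these pairs have $\theta_1>0$. We need two lemmas, proved in Sections 6 and 7.

**Lemma 3.** For every deterministic $\Phi$ of rank at least $d+d_2$, every $j<d$ and every $K>0$,
$$\mathbb P\big(\kappa(P^\perp\Phi E_0,\Phi E_1)<K\big)\le\mathbb P(K_j<K)+\frac1{j+1}.$$

**Lemma 4.** For fixed $j$ and $\eta\in(0,1)$,
$$\mathbb P\Big(\frac{K_j-1}{K_j+1}<(1-\eta)\delta_*\Big)\to0.$$

Fix a deterministic $\Phi$, and let $\Delta_l$ be its distortion on $(\mathcal X_1^{(l)},\mathcal X_2)$. If its rank is below $d+d_2$, then $\Delta_l=1$. Otherwise it is almost surely injective on $\mathcal C([E_0,E_1,E_2])$, and
$$\frac{\sin\psi_d}{\sin\psi_1}=\kappa\big(P^\perp\Phi E_0,\Phi(E_1+E_0/l)\big)\ \longrightarrow\ \kappa_1:=\kappa(P^\perp\Phi E_0,\Phi E_1)\qquad(l\to\infty).$$
Likewise $\sin\theta_d/\sin\theta_1\to\kappa_0:=\kappa(H_0,E_1)$, where $H_0\in\mathbb R^{(N-d_2)\times d}$ is standard Gaussian. By (5), (12) and $n/N\to0$,
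$$\log\kappa_0=O_{\mathbb P}(\sqrt{d/N})=o_{\mathbb P}(\delta_*).$$

In Definition 1 we have $\Delta=\tanh(\frac12\log(b/a))$ and $b/a\ge(\sin\psi_d/\sin\psi_1)/(\sin\theta_d/\sin\theta_1)$. As $\tanh$ is increasing and $1$-Lipschitz,
$$\liminf_{l\to\infty}\Delta_l\ge\frac{\kappa_1-1}{\kappa_1+1}-\frac12\log\kappa_0.$$
Lemma 3 and Lemma 4 (with $\eta/2$) now give, uniformly in $\Phi$,
$$\mathbb P\big(\liminf_l\Delta_l\le(1-\eta)\delta_*\big)\le\frac1{j+1}+o(1).$$

The same bound holds for a random $\Phi$ independent of the $E_i$. By Fatou's lemma it bounds $\limsup_l\mathbb P(\Delta_l\le(1-\eta)\delta_*)$. The infimum over deterministic pairs is at most the average over any random pair. Since $j$ is arbitrary, (b) follows. □

## 6 Proof of Lemma 3

Write $\Phi=BW$, where $W\in\mathbb R^{n\times N}$ has orthonormal rows. Put $A=WE_1$ and $\mathcal Z=\mathcal C([A,WE_2])$, so that $\mathcal Y_2=B\mathcal Z$. Choose an orthonormal basis $V$ of $\mathcal Z^\perp$ as a function of $\mathcal Z$. Then $H=V^TWE_0$ is an $m\times d$ standard Gaussian matrix independent of $(A,WE_2)$. Since $P^\perp B$ vanishes on $\mathcal Z$,
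$$\Phi E_1=BA,\qquad P^\perp\Phi E_0=B'H,$$
where $B':=P^\perp BV$ depends only on $\mathcal Z$.

Condition on $A^TA$ and $H^TH$. As functions of these, choose generalized eigenvectors $x_1,\dots,x_d$ such that both families
$$p_i:=Ax_i,\qquad q_i:=Hx_i/\tan\omega_i$$
are orthonormal. The frames $[p_i]$ and $[q_i]$ are the polar factors of $A$ and $H$, multiplied on the right by orthogonal matrices that the conditioning fixes. The polar factor of a standard Gaussian matrix is uniform and independent of its Gram matrix. So the two frames are uniform, and independent of each other and of $WE_2$.

Permuting the pairs $(p_i,q_i)$ changes neither their joint law nor $\mathcal Z$. Hence the numbers
$$\zeta_i:=\|B'q_i\|/\|Bp_i\|,$$
which are almost surely positive and finite, are exchangeable. The probability that $\zeta_d$ strictly exceeds all of $\zeta_1,\dots,\zeta_j$ is therefore at most $1/(j+1)$.

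Outside this event, $\zeta_i\ge\zeta_d$ for some $i\le j$. Testing with $x_i$ and $x_d$ gives
$$\kappa(B'H,BA)\ge\frac{\zeta_i\tan\omega_i}{\zeta_d\tan\omega_d}\ge K_j.\qquad\square$$

## 7 Proof of Lemma 4

The numbers $\sin^2\omega_i$ are the eigenvalues of $H^TH(H^TH+A^TA)^{-1}$, so they form a real Jacobi ensemble. We use its bidiagonal model.

**Lemma 5.** [9] Take independent nonnegative variables with
$$c_i^2\sim\mathrm{Beta}\big(\tfrac{m-d+i}2,\tfrac{n-d+i}2\big),\qquad c_i'^2\sim\mathrm{Beta}\big(\tfrac i2,\tfrac{m+n-2d+1+i}2\big),$$
and let $s_i=\sqrt{1-c_i^2}$, $s_i'=\sqrt{1-c_i'^2}$. The $\sin\omega_i$ are jointly distributed as the singular values of the upper bidiagonal matrix with diagonal $c_d,\ c_{d-1}s'_{d-1},\dots,c_1s_1'$ and superdiagonal $-s_dc'_{d-1},\dots,-s_2c_1'$.

Define acute angles by $\sin^2\alpha=m/(m+n)$ and $\sin^2\gamma=d/(m+n)$. Since $d\le m\le n$ and $m+n\ge3d$,
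$$\gamma\le\alpha,\qquad\alpha+\gamma\le\frac\pi4+\arcsin\frac1{\sqrt3}<\frac\pi2,\qquad\delta_*=\frac{\sin2\gamma}{\sin2\alpha}.\tag{13}$$
Put $p=\sin\alpha\cos\gamma$ and $q=\cos\alpha\sin\gamma\le\gamma$, so that $p\pm q=\sin(\alpha\pm\gamma)$.

Fix $L$, and consider the leading block of size $j(L+1)$. Write each beta variable as $X/(X+Y)$ with $X,Y$ independent chi-squares. By (4), the block equals $p\,\mathrm{Id}-qJ$ up to an error of norm $O_{\mathbb P}((m+n)^{-1/2})$, where $J$ is the upper shift. This error is $o_{\mathbb P}(\gamma)$ because $d\to\infty$.

The constant vector $v$ satisfies $\|Jv-v\|\le\sqrt{2/L}\,\|v\|$. Next take $j$ vectors with alternating entries $\pm1$, supported on disjoint, non-adjacent intervals of length $L$. Every $v$ in their span satisfies $\|Jv+v\|\le\sqrt{2/L}\,\|v\|$. The full matrix maps vectors supported on the leading block into that block, so Courant–Fischer gives
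$$\sin\omega_j\ge\sin(\alpha+\gamma)-\gamma\sqrt{2/L}-o_{\mathbb P}(\gamma),$$
$$\sin\omega_d\le\sin(\alpha-\gamma)+\gamma\sqrt{2/L}+o_{\mathbb P}(\gamma).$$

By (13), we can choose $L$ depending only on $\eta$ so that, with probability tending to one, $\omega_j\ge\alpha+(1-\eta)\gamma$ and $\omega_d\le\alpha-(1-\eta)\gamma$. On this event, concavity of the sine gives
$$\frac{K_j-1}{K_j+1}=\frac{\tan\omega_j-\tan\omega_d}{\tan\omega_j+\tan\omega_d}\ge\frac{\sin(2(1-\eta)\gamma)}{\sin2\alpha}\ge(1-\eta)\delta_*.\qquad\square$$

## 8 Proof of Theorem 3

We transfer Theorem 1 by the standard device of linearization and the universality theorem of Brailovskaya and van Handel. That theorem was applied to subspace embeddings in [11].

Here $\Phi'$ is a Gaussian random projection, and $c,C$ depend only on $\tau$. Note that $R\ge n^{-1/2}$. By increasing $C$, we may assume that $R$ is small, and hence that $n$ is large. Call an event *likely* if it fails with probability at most $Cne^{-c/\sqrt R}$.

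### 8.1 A useful lemma

**Lemma 6.** [10, Section 2.2.1] Let $X=Z_0+\sum_iZ_i$ be a symmetric $D\times D$ matrix, where $Z_0$ is deterministic and the $Z_i$ are independent, symmetric and centered, with $\|Z_i\|\le R_0$. Let $X'$ be Gaussian with the same mean and covariance. Put
$$\sigma^2=\|\mathbb E(X-Z_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(X-Z_0)w\rangle|^2.$$
Except with probability $De^{-t}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most an absolute constant times
$$\sigma_*t^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t.$$

In our applications $D\le3n$, and $X-Z_0$ is a sum of at most three terms $S\Phi T+(S\Phi T)^T$, with $S,T$ deterministic of norm at most $C$. Expanding over the entries of $\Phi$ gives $\sigma\le C$, $\sigma_*\le C/\sqrt n$ and $R_0\le CR$. Take $t=c/\sqrt R$ with $c$ small. It is then likely that the spectra for $\Phi$ and $\Phi'$ are within any prescribed constant distance.

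As a first application, let $W=[U_2,U_0]$. By (5), it is likely that the singular values of $\Phi'W$ lie in $[\tau/4,3]$. The matrix
$$\begin{pmatrix}0&(\Phi W)^T\\\Phi W&-\mathrm{Id}\end{pmatrix}$$
has eigenvalues $-1$ and $\frac12(-1\pm\sqrt{1+4\sigma_i^2})$, where the $\sigma_i$ are the singular values of $\Phi W$. Lemma 6 therefore makes it likely that
$$\text{all singular values of }\Phi W\text{ and }\Phi'W\text{ lie in }[c,C].\tag{14}$$
In particular, $\Phi$ is injective on $\mathcal C(W)\supset\mathcal X_1+\mathcal X_2$.

### 8.2 Problem transformation

Fix $k$, $s$ and $I$ as in Section 2, and let $\rho=\sqrt{d_1/n}+\tau<0.96$. Define $\beta,\beta'\ge0$ by $sf(\beta)=\rho$ and $sf(\beta')=\rho-\tau/2$. If $s=-1$ and no such $\beta$ exists, the required bound is vacuous. Otherwise $\beta,\beta'\le C$ and $s(\beta-\beta')\ge\tau/4$.

Let $e_i=\sin\theta_i/\sin\theta_k$ and
$$B_1=U_{1,I}\operatorname{diag}(\min\{1,1/e_i\}),\qquad B_0=U_{0,I}\operatorname{diag}(\min\{e_i,1\}).$$
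Both have norm at most $1$. The columns of $B_1$ are orthonormal if $s=1$, and those of $B_0$ are orthonormal if $s=-1$. Put
$$M_\beta(\Phi)=\beta^2(\Phi B_1)^T\Phi B_1-(\Phi B_0)^TP^\perp\Phi B_0,$$
with $P^\perp$ formed from the matrix in the argument.

By (6), $P^\perp\Phi B_1=\sin\theta_k\,P^\perp\Phi B_0$. So $sM_\beta(\Phi)\succeq0$ holds exactly when every nonzero $y\in\mathcal C(\Phi U_{1,I})$ satisfies $s\sin\angle(y)\le s\beta\sin\theta_k$. By (7) and a union bound over $k$ and $s$, it suffices to prove that
$$sM_\beta(\Phi)\succeq0\quad\text{is likely}.\tag{15}$$

### 8.3 Proof of (15)

Apply Theorem 1 with $t=\tau\sqrt n/12$ to the pair $(\mathcal C(U_{1,I}),\mathcal X_2)$. Its largest angle (if $s=1$) or smallest angle (if $s=-1$) is $\theta_k$. Hence $sM_{\beta'}(\Phi')\succeq0$ is likely. Together with (14), this gives
$$M_\beta(\Phi')\succeq(\beta^2-\beta'^2)(\Phi'B_1)^T\Phi'B_1\succeq c\,\mathrm{Id}\qquad(s=1),$$
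$$-M_\beta(\Phi')\succeq(1-\beta^2/\beta'^2)(\Phi'B_0)^TP^\perp\Phi'B_0\succeq c\,\mathrm{Id}\qquad(s=-1).$$
The second line uses $\|P^\perp\Phi'B_0x\|=\min_w\|\Phi'(B_0x-U_2w)\|\ge c\|x\|$.

Now consider
$$L_\lambda(\Phi)=\begin{pmatrix}-\lambda\,\mathrm{Id}&0&(\Phi B_0)^T&\beta(\Phi B_1)^T\\0&0&(\Phi U_2)^T&0\\\Phi B_0&\Phi U_2&\mathrm{Id}&0\\\beta\Phi B_1&0&0&-\mathrm{Id}\end{pmatrix}.$$
Eliminating the last two blocks and then the second leaves the Schur complement $M_\beta(\Phi)-\lambda\,\mathrm{Id}$. On the event (14), the pivots and elimination matrices, together with their inverses, have norm at most $C$ for both $\Phi$ and $\Phi'$. Also $\|M_\beta(\Phi)\|\le C_0$ for a constant $C_0$.

Let $\mathcal J=\{\lambda:0\le-s\lambda\le C_0\}$. The bounds above show that, for some constant $c_0>0$, it is likely that $L_\lambda(\Phi')$ has no eigenvalue in $[-c_0,c_0]$ for any $\lambda\in\mathcal J$.

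Apply Lemma 6 with accuracy $c_0/3$ at the points of a $c_0/3$-net of $\mathcal J$, whose size depends only on $\tau$. Since $\lambda\mapsto L_\lambda$ is $1$-Lipschitz, it is likely that $L_\lambda(\Phi)$ is invertible for all $\lambda\in\mathcal J$. Then $M_\beta(\Phi)$ has no eigenvalue in $\mathcal J$, which proves (15) and Theorem 3. □

## References

[1] Y. Jiao, X. Shen, G. Li, and Y. Gu, "Proof for the theorem in 'Subspace principal angle preserving property of Gaussian random projection'," manuscript supporting a submission to the *IEEE Data Science Workshop*, 2018.

[2] Y. Jiao, G. Li, and Y. Gu, "Compressed subspace learning based on canonical angle preserving property," *arXiv:1907.06166*, 2019.

[3] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.

[4] Z. Bao, J. Hu, G. Pan, and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case," *Ann. Statist.*, vol. 47, 2019.

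[5] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[6] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[7] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," in *Proc. COLT*, 2015.

[8] J. Nelson and H. L. Nguyen, "Lower bounds for oblivious subspace embeddings," *arXiv:1308.3280*, 2013.

[9] A. Edelman and B. D. Sutton, "The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems," *Found. Comput. Math.*, vol. 8, 2008.

[10] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024.

[11] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson, "Optimal embedding dimension for sparse subspace embeddings," in *Proc. STOC*, 2024.
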